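\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{statement}{Statement}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cuc}{c^{(n)}_{\mathrm{uc}}}

\begin{document}

\title{On the Price of Uncoordinated Transmission in the Vector Adder Channel: Asymptotically One Nat per User per Block}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $Q$-frequency $S$-user vector adder channel is considered in the limit $Q\to\infty$, $S/Q\to\gamma$. Its coordinated capacity per subchannel is the entropy $\cH(\gamma)$ of the Poisson law with mean $\gamma$. In uncoordinated transmission the users have a common input distribution, and each user is decoded with the others treated as noise. For memoryless inputs we find the uncoordinated capacity exactly; it saturates at $0.8371\ldots$ bits per subchannel. We then allow any common distribution on aligned blocks of $n$ channel uses, with $n$ fixed as $Q$ grows. Our main result is that for every fixed $\gamma$ the uncoordinated capacity equals $\cH(\gamma)-\gamma/n$ nats, up to an error exponentially small in $n$. For long blocks, the lack of coordination thus costs one nat per user per block. For all $n$ and all $\gamma\ge1$ the capacity is within an absolute constant of $\frac12\ln\min\{n,\gamma\}$. The converse rests on a dimension-free inequality for the divergence between a compound Poisson vector and its shift.
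\end{abstract}

\section{Introduction}
Chang and Wolf \cite{CW} proposed two noiseless models of multifrequency multiple access. In the A-channel the receiver learns which frequencies are occupied. In the B-channel, or vector adder channel, it learns how many users occupy each of them. For the A-channel, coordinated transmission was studied in \cite{CW,BP} and uncoordinated transmission, which goes back to \cite{CHV}, in \cite{VK,WZ}.

This paper concerns the B-channel with $S$ users and $Q$ frequencies (subchannels). At each time instant every user sends one of the $Q$ unit vectors of $\mathbb Z^Q$, and the receiver observes their sum. We let $Q\to\infty$ with $S=\lfloor\gamma Q\rfloor$ and call $\gamma$ the load. Capacities divided by $Q$ are called relative. Information is measured in nats unless bits are mentioned.

Frolov, Rybin and Zyablov \cite{FRZ} found a sharp contrast in this regime. The relative coordinated capacity is at least the Poisson entropy $\cH(\gamma)$, which grows like $\frac12\ln\gamma$. The relative uncoordinated capacity stays between $0.8371\ldots$ and $1.4427\ldots$ bits at all large loads. This leaves open both the value of the uncoordinated capacity and the cause of the loss. Their definition imposes three restrictions: the users have a common input distribution, each user is decoded separately, and the inputs are memoryless. Only the first two express a lack of coordination. We keep these two and let the common distribution be arbitrary on blocks of $n$ time instants, with the blocks of all users aligned. The resulting relative capacity is denoted by $\cuc(\gamma)$; the case $n=1$ is that of \cite{FRZ}.

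It is known that a common codebook can work well. For fixed $Q$ and $S$ and $n\to\infty$, it attains the sum rate given by independent identically distributed inputs \cite{Mal,DPSV}. Common codebooks are also the basis of unsourced random access \cite{Pol,FJC}. Here the order of limits is different, since the number of users grows while $n$ stays fixed. Moreover, a converse has to cover all input distributions, including those for which no transmitted block can be recovered from the output.

We prove three results.
\begin{enumerate}
\item For $n=1$ the lower bound of \cite{FRZ} is the capacity at every load. For all finite $Q,S\ge2$, an optimal distribution is uniform apart from at most one heavier frequency (Theorem~\ref{th:one}).
\item For every fixed $\gamma>0$,
\begin{equation}\label{eq:main}
\cuc(\gamma)=\cH(\gamma)-\frac{\gamma}{n}+O\bigl(e^{-n/(200(1+\gamma))}\bigr),\qquad n\to\infty
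\end{equation}
(Theorems~\ref{th:upper}, \ref{th:lower} and \ref{th:final}). This is the main result.
\item For $\gamma\ge1$ we have $\cuc(\gamma)=\frac12\ln\min\{n,\gamma\}+O(1)$ with an absolute constant, and the gap to the coordinated capacity tends to zero if and only if $\gamma/n\to0$ (Theorems~\ref{th:sat} and \ref{th:final}).
\end{enumerate}

The term $\gamma/n$ has a simple meaning. Suppose that the users choose from $M\gg S$ blocks and that the output reveals the chosen set. Then the output entropy is about $\ln\binom MS\approx S\ln(M/S)+S$, while each user conveys about $\ln(M/S)$. The difference is one nat per user. The main work is to show that no other common distribution does noticeably better. We compare the system with systems that have fewer users, and prove that a block carrying much information gains almost one nat, at least, each time the number of users is divided by $e$ (Lemma~\ref{lem:decay}).

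\section{Coordinated transmission}
The coordinated sum capacity is $C_{\mathrm c}(Q,S)=\max H(Y)$, where $Y$ is the output at one time instant and the maximum is over independent inputs \cite{CW}. Put $c_{\mathrm c}(\gamma)=\lim_{Q\to\infty}C_{\mathrm c}(Q,\lfloor\gamma Q\rfloor)/Q$.

We write $D(U\|V)$ for the Kullback--Leibler divergence between the laws of $U$ and $V$, and $N_\mu$ for a Poisson variable with mean $\mu$. Its entropy satisfies
\[
\cH(\mu)=\mu\ln\frac e\mu+\E\ln N_\mu!,\qquad
\cH'(\mu)=\E\ln\frac{N_\mu+1}{\mu}=D(N_\mu+1\,\|\,N_\mu).
\]
By data processing $\cH'$ is nonincreasing, so $\cH$ is increasing and concave. The variational formula for the divergence, with the test function $k\mapsto k\ln(1+1/\mu)$, gives
\begin{equation}\label{eq:slope}
\cH'(\mu)\ge(1+\mu)\ln\Bigl(1+\frac1\mu\Bigr)-1\ge\frac1{2(1+\mu)}.
\end{equation}
We also use the value $\cH(1)=1.3048\ldots$ and the standard estimates
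\begin{equation}\label{eq:gauss}
\cH(\mu)\le\tfrac12\ln\bigl(2\pi e(\mu+\tfrac1{12})\bigr),\qquad
\cH(\mu)=\tfrac12\ln(2\pi e\mu)+o(1)\quad(\mu\to\infty).
\end{equation}
Finally, $\cG(\mu)=(1+\mu)\ln(1+\mu)-\mu\ln\mu$ is the largest entropy of a nonnegative integer variable with mean $\mu$.

The bounds $\cH(\gamma)\le c_{\mathrm c}(\gamma)\le\cG(\gamma)$ are proved in \cite{FRZ}. A theorem of Harremo\"es closes this gap at once.

\begin{statement}\label{st:coord}
For every $\gamma>0$ we have $c_{\mathrm c}(\gamma)=\cH(\gamma)$.
\end{statement}
\begin{proof}
Each coordinate of $Y$ is a sum of independent Bernoulli variables. The entropy of such a sum is at most that of the Poisson law with the same mean \cite{Har}. The means add up to $S$, so $H(Y)\le Q\cH(S/Q)$ by subadditivity and concavity.
\end{proof}

\section{Uncoordinated transmission}
A block is an $n\times Q$ binary matrix with exactly one unit in each row. Let $\cX_n$ be the set of blocks, and let $X_1,X_2,\ldots$ be independent with a common distribution $P$ on $\cX_n$. Put $Y_k=X_1+\dots+X_k$ and
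\[
I_k(P)=I(X_1;Y_k)=H(Y_k)-H(Y_{k-1}).
\]
By data processing $I_k(P)$ is nonincreasing in $k$; see \cite{KV}. Suppose that each of $S$ users draws its codewords block by block from $P$. A decoder that knows the codebook of only one user then sees a memoryless channel on blocks, with mutual information $I_S(P)$. Accordingly we define
\[
C^{(n)}_{\mathrm{uc}}(Q,S)=\frac Sn\max_P I_S(P),\qquad
\cuc(\gamma)=\lim_{Q\to\infty}\frac{C^{(n)}_{\mathrm{uc}}(Q,\lfloor\gamma Q\rfloor)}{Q}.
\]
The existence of the limit is not needed: upper bounds are proved for the upper limit and lower bounds for the lower limit.

\subsection{Memoryless inputs}
Let $B_S$ be binomial with parameters $S$ and $p$, and put
\[
g_S(p)=\E[B_S\ln B_S]-Sp\ln(Sp),\qquad
g(\mu)=\E[N_\mu\ln N_\mu]-\mu\ln\mu=\mu\cH'(\mu).
\]

\begin{theorem}\label{th:one}
Let $n=1$ and $Q,S\ge2$. Up to the order of the frequencies, every optimal distribution has the form $(p,\ldots,p,1-(Q-1)p)$ with $0<p\le1/Q$, and
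\[
C^{(1)}_{\mathrm{uc}}(Q,S)=\max_{0<p\le1/Q}\bigl\{(Q-1)g_S(p)+g_S(1-(Q-1)p)\bigr\}.
\]
The function $g$ has a unique maximum point $\gamma^*$, and $c^{(1)}_{\mathrm{uc}}(\gamma)=g(\min\{\gamma,\gamma^*\})$ for every $\gamma>0$.
\end{theorem}
\begin{proof}
Given the output $y$, the first user is on frequency $j$ with probability $y_j/S$. Hence $SI_S(P)=\sum_jg_S(p_j)$ for $P=(p_1,\ldots,p_Q)$. Let $\psi(0)=0$, and for $k\ge1$ let $\psi(k)$ be $k$ times the central second difference of $t\ln t$ at $k$. By Jensen's inequality
\[
\psi(k)=k\int_{-1}^1\frac{1-|t|}{k+t}\,dt>1 .
\]
Two differentiations give $pg_S''(p)=S(\E\psi(B_{S-1})-1)$, that is,
\[
\frac{p\,g_S''(p)}{S(1-p)^{S-1}}=-1+\sum_{k=1}^{S-1}\binom{S-1}k(\psi(k)-1)\Bigl(\frac p{1-p}\Bigr)^k .
\]
So $g_S''$ changes sign exactly once on $(0,1)$, from negative to positive. Since $g_S'(0+)=\infty$, an optimal $P$ has positive entries, and all the numbers $g_S'(p_j)$ are equal. The entries therefore take at most two values. If they take two, then $g_S''>0$ at the larger value. That value occurs only once, because moving two such entries apart would increase the sum. This proves the first claim.

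In the same way $\mu e^{\mu}g''(\mu)=-1+\sum_{k\ge1}(\psi(k)-1)\mu^k/k!$, so $g$ is first strictly concave and then strictly convex. Also $0\le g(\mu)\le\mu\ln(1+1/\mu)\le1$, so $g$ decreases on its convex part. Hence it has a unique maximum point $\gamma^*$, which lies in the concave part, and $g(\min\{\mu,\gamma^*\})$ is a concave majorant of $g$. A binomial law is dominated in convex order by the Poisson law with the same mean, so $g_S(p)\le g(Sp)$. It follows that
\[
C^{(1)}_{\mathrm{uc}}(Q,S)\le Q\,g(\min\{S/Q,\gamma^*\}).
\]
Since $g_S\ge0$, the choice $p=\min\{1/Q,\gamma^*/S\}$ made in \cite{FRZ} attains this bound up to $o(Q)$.
\end{proof}

\begin{remark}
The values computed in \cite{FRZ} are $\gamma^*=1.3382\ldots$ and $g(\gamma^*)=0.8371\ldots$ bits.
\end{remark}

\subsection{Upper bound}
We first make the number of users Poisson. Fix $P$ and $\Lambda>0$, and put $\lambda_x=\Lambda P(x)$. From now on $x$ and $z$ range over the support of $P$. For $s>0$ let
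\[
Z_s=\sum_x N^{(x)}_{s\lambda_x}\,x,\qquad D_s(x)=D(Z_s+x\,\|\,Z_s),
\]
where the Poisson variables $N^{(x)}_{s\lambda_x}$ are independent. By data processing $D_s(x)$ is nonincreasing in $s$.

An output $y$ determines the number $|y|$ of users that produced it. Therefore, for $X\sim P$ independent of $Z_1$,
\[
\sum_xP(x)D_1(x)\ge I(X;X+Z_1)=\E\,I_{N_\Lambda+1}(P)\ge I_S(P)\Pr\{N_\Lambda<S\}.
\]
We take $\Lambda=S-S^{2/3}$. Chebyshev's inequality then gives, uniformly in $P$ as $S\to\infty$,
\begin{equation}\label{eq:poisson}
SI_S(P)\le(1+o(1))\sum_x\lambda_xD_1(x).
\end{equation}

Put $\cH^*(b)=\max_{\mu\ge0}\{\cH(\mu)-b\mu\}$ for $b>0$, and $t_+=\max\{t,0\}$. The next inequality is obtained by thinning each block by its own factor.

\begin{statement}\label{st:area}
For all $P$, $\Lambda$ and $a>0$,
\begin{equation}\label{eq:area}
\sum_x\lambda_x\int_0^1\bigl(D_s(x)-a\bigr)_+\,ds\le nQ\,\cH^*(a/n).
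\end{equation}
\end{statement}
\begin{proof}
Let $Z$ be a sum of blocks with independent Poisson multiplicities of means $\mu_x>0$, and let $p$ be its law. Then $\partial p(y)/\partial\mu_x=p(y-x)-p(y)$, and so
\[
\frac{\partial H(Z)}{\partial\mu_x}=\E\ln\frac{p(Z)}{p(Z+x)}=D(Z+x\,\|\,Z).
\]
Termwise differentiation is justified because $|\ln p(y)|=O(1+|y|^2)$ on the support, locally uniformly in the means.

Let $t_x$ be the length of the interval $\{s\in(0,1]:D_s(x)>a\}$. Let $\tilde Z_s$ be the sum with means $\lambda_x\min\{s,t_x\}$. In law, $Z_s$ is $\tilde Z_s$ plus an independent vector, so $D(\tilde Z_s+x\|\tilde Z_s)\ge D_s(x)$ for $s<t_x$. Integrating the derivative of $H(\tilde Z_s)$, we get
\[
H(\tilde Z_1)\ge\sum_x\lambda_x\int_0^{t_x}D_s(x)\,ds .
\]
On the other hand, each of the $nQ$ entries of $\tilde Z_1$ is Poisson, and their means add up to $n\sum_x\lambda_xt_x$. Since $\cH(\mu)\le\cH^*(a/n)+a\mu/n$,
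\[
H(\tilde Z_1)\le nQ\,\cH^*(a/n)+a\sum_x\lambda_xt_x .
\]
The two inequalities together give \eqref{eq:area}.
\end{proof}

To use \eqref{eq:area} we need to know how fast $D_s(x)$ grows as $s$ decreases. Lemma~\ref{lem:decay} in the appendix shows that
\begin{equation}\label{eq:decay}
-s\frac{d}{ds}D_s(x)\ge\max\Bigl\{1-7e^{-D_s(x)/100},\ \frac{\min\{D_s(x),1\}^2}{100}\Bigr\}.
\end{equation}

\begin{theorem}\label{th:upper}
For all $n\ge1$ and $\gamma>0$,
\[
\cuc(\gamma)\le\cH(\gamma)-\frac\gamma n\Bigl(1-8e^{-n/(200(1+\gamma))}\Bigr).
\]
\end{theorem}
\begin{proof}
Take $a=n\cH'(\gamma)$ and $\varepsilon=8e^{-a/100}$. We claim that for every $x$
\begin{equation}\label{eq:gain}
\int_0^1\bigl(D_s(x)-a\bigr)_+\,ds\ge D_1(x)-a+1-\varepsilon .
\end{equation}
If $D_1(x)\le a-1$, the right side is negative. Otherwise $D_s(x)>a-1$ for all $s\le1$, and \eqref{eq:decay} gives $D_s(x)\ge D_1(x)+(1-\varepsilon)\ln(1/s)$. Since $\int_0^1\ln(1/s)\,ds=1$, the claim follows.

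By \eqref{eq:area} and \eqref{eq:gain},
\[
\sum_x\lambda_xD_1(x)\le nQ\,\cH^*(a/n)+\Lambda(a-1+\varepsilon).
\]
Here $\cH^*(a/n)=\cH(\gamma)-a\gamma/n$ by concavity, and $\Lambda/Q\to\gamma$. It remains to divide by $nQ$ and apply \eqref{eq:poisson} and \eqref{eq:slope}.
\end{proof}

Theorem~\ref{th:upper} is useful when the load is small compared with $n$. The next bound applies at every load and shows that the saturation found in \cite{FRZ} occurs for every block length.

\begin{theorem}\label{th:sat}
There is an absolute constant $\theta\in(0,1)$ such that for all $n\ge1$ and $\gamma>0$,
\[
\cuc(\gamma)\le\max_{0\le\mu\le\gamma}\Bigl\{\cH(\mu)-\frac{\theta\mu}n\Bigr\}\le\frac12\ln\frac{\pi n}\theta+\frac1{12n}.
\]
\end{theorem}
\begin{proof}
Let $\kappa\ge1$ be the constant of Lemma~\ref{lem:weak}. Put $\delta=\kappa e^{-4\kappa}/6$ and $\theta=\min\{\delta^2/100,\ e^{-4\kappa}/24\}$. Fix $x$ and write $D_s=D_s(x)$. We claim that
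\begin{equation}\label{eq:theta}
\int_0^1(D_s-\theta)_+\,ds\ge D_1 .
\end{equation}
If $D_1\ge\delta$, then \eqref{eq:decay} gives $D_s\ge D_1+\theta\ln(1/s)$, which implies \eqref{eq:theta}.

Suppose that $0<D_1<\delta$. For $s\le1$ put $m=\lfloor1/s\rfloor\ge1/(2s)$. The vector $Z_{ms}$ is a sum of $m$ independent copies of $Z_s$. If $D_s\le1/12$, Lemma~\ref{lem:weak} gives $D_1\le D_{ms}\le2\kappa sD_s$. So in all cases $D_s\ge\min\{1/12,\ D_1/(2\kappa s)\}$. Put $s_0=6D_1/\kappa$ and $s_1=s_0e^{4\kappa}<1$. On $[s_0,s_1]$ we have $D_s\ge D_1/(2\kappa s)\ge2\theta$, and hence $D_s-\theta\ge D_1/(4\kappa s)$. Integration over this interval proves \eqref{eq:theta}.

Now take $a=\max\{\theta,n\cH'(\gamma)\}$. By \eqref{eq:theta}, each integral in \eqref{eq:area} is at least $D_1(x)-(a-\theta)$. With \eqref{eq:poisson} this gives
\[
\cuc(\gamma)\le\cH^*(a/n)+(a-\theta)\gamma/n .
\]
If $a=n\cH'(\gamma)$, the right side is $\cH(\gamma)-\theta\gamma/n$. Otherwise it is $\cH^*(\theta/n)$, and the maximum defining this quantity is attained at some $\mu\le\gamma$. This proves the first inequality. The second follows from \eqref{eq:gauss}.
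\end{proof}

\subsection{Lower bound}
Fix $n$ and an auxiliary load $\mu>0$, and put
\[
L=\frac{n\cH(\mu)}\mu,\qquad \ell=\min\{n,L\},\qquad \eta=e^{-\ell/100}.
\]

\subsubsection{Uniform distribution on a random code}
We choose the size of a code so that the entropy of the set of messages matches the largest possible output entropy. A first moment count, of the kind used for pooled data \cite{ERKZJ}, shows that almost all of this entropy reaches the output. Monotonicity of $I_k$ then converts output entropy into single-user information.

\begin{statement}\label{st:code}
Let $\ell\ge100$, $K=\lfloor\mu Q\rfloor$ and $k=\lfloor(1-\eta)K\rfloor$. There are distributions $P$ on $\cX_n$ such that, as $Q\to\infty$,
\[
I_k(P)\ge L-1-3\eta-o(1).
\]
\end{statement}
\begin{proof}
Let $M=\lfloor Ke^{L-1}\rfloor$ and $\tau=K/M$, so that $\tau\le e^{2-\ell}$. Draw blocks $c_1,\ldots,c_M$ independently and uniformly from $\cX_n$, and let $P$ be the law of a block with a uniform index. Let $Y'$ be the sum of the blocks indexed by a uniform $K$-subset of $\{1,\ldots,M\}$. Let $T$ be the number of $K$-subsets that have this same sum. The average of $H(Y')$ over the code equals $\ln\binom MK-\E\ln T$.

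To estimate $T$ we may assume that the chosen subset is $\{1,\ldots,K\}$. Any other subset arises by replacing $j$ of its indices with new ones. The rows of the sum of the new blocks are independent and multinomial, and they are independent of $c_1,\ldots,c_K$. Let $\Omega_n$ be the event that all $n$ rows of $Y'$ lie in the set $\Omega$ of Lemma~\ref{lem:mult}, so that $\Pr\{\Omega_n\}\to1$. With $\rho=j/K$, that lemma gives
\[
\E[T\mathbf 1_{\Omega_n}]\le\sum_{j=0}^K\binom Kj\binom Mj
\exp\Bigl\{-K\Bigl(\rho L+\frac\ell{25}\min\{\rho,1-\rho\}\Bigr)+o(Q)\Bigr\}.
\]
Let $h$ be the binary entropy function. We have $\ln\binom Kj\le Kh(\rho)$ and $\ln\binom Mj\le j\ln(eM/j)\le K(\rho L+h(\rho))$. Moreover $h(u)-bu\le\ln(1+e^{-b})\le e^{-b}$. Taking $u=\min\{\rho,1-\rho\}$ and $b=\ell/50$, we obtain $\E[T\mathbf 1_{\Omega_n}]\le\exp\{2K\eta^2+o(Q)\}$. Since $\ln T\le M\ln2=O(Q)$, Jensen's inequality gives
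\begin{equation}\label{eq:count}
\E\ln T\le\ln\bigl(1+\E[T\mathbf 1_{\Omega_n}]\bigr)+o(Q)\le2K\eta^2+o(Q).
\end{equation}
Fix a code for which $H(Y')$ is at least its average.

The users draw their indices with replacement. Among $K$ draws, the expected number that repeat an earlier one is at most $K^2/(2M)$. Replacing these by distinct unused indices, chosen uniformly, produces a uniform $K$-subset. In this coupling $Y'-Y_K$ is determined by the count vectors of the removed and of the inserted indices. Each of these vectors has $M$ coordinates with means at most $\tau^2/2$. Therefore
\begin{equation}\label{eq:couple}
H(Y_K)\ge H(Y')-2M\cG(\tau^2/2).
\end{equation}

Next, $\binom MK\ge(M-K)^K/K!$ and $H(Y_k)\le\ln\binom{M+k-1}k\le k\ln(M+K)-\ln k!$. We combine these bounds with \eqref{eq:count}, \eqref{eq:couple}, $K!/k!\le K^{K-k}$ and $\ln\frac{1+\tau}{1-\tau}\le3\tau$ to get
\[
H(Y_K)-H(Y_k)\ge(K-k)\ln\frac MK-K\Bigl(2\eta^2+3\tau+\frac2\tau\cG\bigl(\tau^2/2\bigr)\Bigr)-o(Q).
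\]
Since $\cG(u)\le u\ln(e+e/u)$ and $\tau\le e^{2-\ell}\le e^{-98}$, we have $3\tau+\frac2\tau\cG(\tau^2/2)\le\sqrt\tau\le\eta^2$. Finally,
\[
H(Y_K)-H(Y_k)=\sum_{i=k+1}^KI_i(P)\le(K-k)I_k(P),
\]
and $K-k\ge\eta K$. Division by $K-k$ completes the proof.
\end{proof}

\subsubsection{Distorted distribution}
As in \cite{VK,FRZ}, the excess load can be sent to one reserved frequency.

\begin{theorem}\label{th:lower}
For all $n\ge1$ and $0<\mu\le\gamma$,
\[
\cuc(\gamma)\ge\bigl(1-4e^{-\ell/100}\bigr)\cH(\mu)-\frac\mu n,\qquad
\ell=n\min\Bigl\{1,\frac{\cH(\mu)}\mu\Bigr\}.
\]
\end{theorem}
\begin{proof}
For $\ell<100$ the right side is negative. For $\ell\ge100$ take $P$ and $k$ from Statement~\ref{st:code}, and consider $Q+1$ frequencies and $S=\lfloor\gamma(Q+1)\rfloor$ users. With probability $\alpha=(k-k^{2/3})/S$ a user is active and draws its block from $P$. Otherwise it stays on the last frequency throughout the block.

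The number $J$ of active users other than the first is independent of $X_1$, and $\Pr\{J<k\}\to1$. When the first user is known to be active, the output determines $J$. The activity of the first user is a function of $X_1$, so conditioning on it gives
\[
SI(X_1;Y_S)\ge S\alpha\,\E I_{J+1}(P)\ge(1-o(1))\,kI_k(P).
\]
Consequently
\[
\cuc(\gamma)\ge\frac{(1-\eta)\mu}n(L-1-3\eta)\ge(1-\eta)\cH(\mu)-\frac\mu n-\frac{3\eta\mu}n .
\]
It remains to note that $\mu/n=\cH(\mu)/L\le\cH(\mu)$.
\end{proof}

We now put the upper and lower bounds together.

\begin{theorem}\label{th:final}
\textup{(a)} For all $n\ge1$ and $\gamma>0$,
\[
\Bigl|c_{\mathrm c}(\gamma)-\cuc(\gamma)-\frac\gamma n\Bigr|\le8\max\Bigl\{\cH(\gamma),\frac\gamma n\Bigr\}e^{-n/(200(1+\gamma))}.
\]
In particular, \eqref{eq:main} holds for every fixed $\gamma$.

\textup{(b)} Let $n$ and $\gamma\ge1$ vary together. If $\gamma/n\to0$, then $c_{\mathrm c}(\gamma)-\cuc(\gamma)=(1+o(1))\gamma/n$. In all cases $c_{\mathrm c}(\gamma)-\cuc(\gamma)\ge\min\{1/4,\ \theta\gamma/n\}$.

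\textup{(c)} The quantity $|\cuc(\gamma)-\frac12\ln\min\{n,\gamma\}|$ is bounded by an absolute constant for $n\ge1$, $\gamma\ge1$.
\end{theorem}
\begin{proof}
Part (a) follows from Statement~\ref{st:coord}, Theorem~\ref{th:upper} and Theorem~\ref{th:lower} with $\mu=\gamma$. Indeed, $\cH(\gamma)/\gamma\ge\cH'(\gamma)$, so $\ell\ge n/(2(1+\gamma))$ by \eqref{eq:slope}.

For $\mu\ge1$ we have $1\le\cH(\mu)\le2\mu$, so $\ell\ge L/2$ and $L\ge n/\mu$. With $\mu=\gamma$ the error in Theorem~\ref{th:lower} is at most $4(\gamma/n)Le^{-L/200}$, which is $o(\gamma/n)$ when $\gamma/n\to0$. Together with Theorem~\ref{th:upper} this gives the first claim of (b). For $\mu\le\gamma$, concavity yields
\[
\cH(\gamma)-\cH(\mu)+\theta\mu/n\ge\min\{\gamma\cH'(\gamma),\ \theta\gamma/n\}.
\]
The second claim now follows from Theorem~\ref{th:sat} and \eqref{eq:slope}.

The upper bound in (c) follows from Theorem~\ref{th:sat} and \eqref{eq:gauss}. For the lower bound take $\mu=\min\{n,\gamma\}$ in Theorem~\ref{th:lower}. Then $\ell\ge\cH(\mu)/2$, so both $4\cH(\mu)e^{-\ell/100}$ and $\mu/n$ are bounded, and \eqref{eq:gauss} applies.
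\end{proof}

\begin{remark}
Theorem~\ref{th:lower} with $\mu=n/2$ and Theorem~\ref{th:sat} show that, as $n\to\infty$,
\[
\tfrac12\ln(\pi n)-o(1)\le\sup_{\gamma}\cuc(\gamma)\le\tfrac12\ln(\pi n/\theta)+o(1).
\]
We have not determined the additive constant in this saturation level. The value of $\theta$ and the constants in the exponents have not been optimized.
\end{remark}

\section{Conclusion}
In the limit of many frequencies, the memoryless uncoordinated capacity of the vector adder channel equals the lower bound of \cite{FRZ}. Its ceiling comes from the absence of memory. With a common distribution on aligned blocks of length $n$, the ceiling rises to $\frac12\ln n+O(1)$. At any fixed load, the loss relative to coordinated transmission is one nat per user per block, up to an error exponentially small in $n$. These results concern rates only: the decoder uses the exact law of the interference on a block, and we make no claim about its complexity.

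\appendix

The first lemma uses the Poincar\'e inequality for Poisson measures (see \cite{Wu}). If $N$ is a vector of independent Poisson variables with means $\mu_z$, and $e_z$ are the unit vectors, then every square integrable $F$ satisfies
\begin{equation}\label{eq:poinc}
\Var F(N)\le\sum_z\mu_z\,\E\bigl(F(N+e_z)-F(N)\bigr)^2 .
\end{equation}
We apply it to $Z_s$ and to $Z_s+x$ at the same time. The two applications are joined by a quadratic partition of unity, as in the IMS localization formula \cite{CFKS}.

\begin{lemma}\label{lem:decay}
For all $n$, $Q$, $P$, $\Lambda$ and every $x$ in the support of $P$, the function $s\mapsto D_s(x)$ is continuously differentiable on $(0,\infty)$ and satisfies \eqref{eq:decay}.
\end{lemma}
\begin{proof}
\emph{1) The derivative.} The law of $Z_s$ has the form $p_s(y)=e^{(1-s)\Lambda}s^{|y|}p_1(y)$. On its support put $r_s(y)=p_s(y-x)/p_s(y)$, so that $r_s=r_1/s$. The number $\lambda_xr_1(y)$ is the conditional mean multiplicity of $x$ given $Z_1=y$, so it is at most $|y|$. Also $r_1(y+x)\ge p_1(y)$. Thus $r_1(y)$ and $\ln r_1(y+x)$ grow at most polynomially in absolute value. For any such function $F$,
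\[
\frac d{ds}\E F(Z_s)=\sum_z\lambda_z\E\bigl[F(Z_s+z)-F(Z_s)\bigr],
\]
and this derivative is continuous. We apply the formula to the identities $D_s(x)=\E\ln r_1(Z_s+x)-\ln s$ and $\E r_1(Z_s)=s$. With $Z=Z_s$, $r=r_s$, $D=D_s(x)$ and $\cE=-s\,dD_s(x)/ds$, the results are
\[
\cE=1+s\sum_z\lambda_z\E\Bigl[r(Z)\ln\frac{r(Z)}{r(Z+z)}\Bigr],\qquad
1=s\sum_z\lambda_z\E\bigl[r(Z+z)-r(Z)\bigr].
\]
Therefore
\[
\cE=s\sum_z\lambda_z\,\E B\bigl(r(Z),r(Z+z)\bigr),\qquad B(u,v)=u\ln\frac uv-u+v ,
\]
where $B(0,v)=v$ and $B(u,0)=\infty$ for $u>0$.

Put $R=r(Z)$ and $\tilde R=r(Z+x)$. Then $\E F(\tilde R)=\E[RF(R)]$, $\E R=1$ and $D=\E\ln\tilde R$. Suppose that two functions $F_1,F_2$ on $[0,\infty)$ satisfy
\begin{equation}\label{eq:pair}
(F_1(v)-F_1(u))^2+u\,(F_2(v)-F_2(u))^2\le A\,B(u,v)
\end{equation}
for all $u,v\ge0$. Applying \eqref{eq:poinc} to $F_1(R)$ and to $F_2(\tilde R)$ and adding, we get
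\begin{equation}\label{eq:two}
\Var F_1(R)+\Var F_2(\tilde R)\le A\,\cE .
\end{equation}
For $u,v>0$ and $t=\ln(v/u)$ we have $B(u,v)=u\Psi(t)$, where $\Psi(t)=e^t-1-t$. We will use the elementary facts
\begin{equation}\label{eq:elem}
\Psi(t)=(e^{t/2}-1)^2+2\Psi(t/2),\qquad
\Psi(t)\ge\tfrac13\min\{t^2,|t|\},\qquad
\Var\xi\ge\Pr\{\xi=0\}\,\E\xi^2 .
\end{equation}

\emph{2) The quadratic bound.} Let $m$ be a median of $\ln\tilde R$. Take $F_1=0$ and $F_2(u)=\sqrt{1+(\ln u-m)_+}-1$. The squared increment of $F_2$ is at most $\min\{t^2,|t|\}$, so \eqref{eq:pair} holds with $A=3$. By \eqref{eq:two} and \eqref{eq:elem}, $\E F_2(\tilde R)^2\le6\cE$. Since $(\ln u-m)_+=F_2(u)^2+2F_2(u)$,
\begin{equation}\label{eq:median}
D\le m+6\cE+2\sqrt{6\cE}.
\end{equation}

Next take $F_1(u)=\sqrt u$ and $F_2=0$, for which $A=1$. This gives $1-(\E\sqrt R)^2\le\cE$. By the Cauchy--Schwarz inequality,
\[
\tfrac12(1-e^{-m})\le\E(1-1/\tilde R)_+=\tfrac12\E|R-1|\le\sqrt{1-(\E\sqrt R)^2}\le\sqrt\cE .
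\]
If $\cE\le1/16$, it follows that $m\le3\sqrt\cE$, and then $D\le10\sqrt\cE$ by \eqref{eq:median}. Hence $\cE\ge\min\{D,1\}^2/100$ in all cases.

\emph{3) The exponential bound.} The inequality $\cE\ge1-7e^{-D/100}$ is trivial unless $\cE\le1$ and $D\ge150$, which we now assume. By \eqref{eq:median}, $m\ge D-11\ge2D/3$.

Let $\vartheta(u)$ be $0$ for $\ln u\le D/3$, be $\pi/2$ for $\ln u\ge2D/3$, and be linear in $\ln u$ in between. Take
\[
F_1(u)=\sqrt u\,\sin\vartheta(u),\qquad F_2(u)=\sqrt2\,\cos\vartheta(u).
\]
We check \eqref{eq:pair} with $A=1+6e^{-D/100}$. It is clear when $uv=0$. Otherwise the increments of $\sin\vartheta$ and $\cos\vartheta$ are at most $\epsilon=\min\{1,5|t|/D\}$ in absolute value. With $w=|e^{t/2}-1|$, the left side of \eqref{eq:pair} divided by $u$ is at most
\[
(w+\epsilon)^2+2\epsilon^2=\Psi(t)-2\Psi(t/2)+\Delta,\qquad \Delta=2\epsilon w+3\epsilon^2 .
\]
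There are three cases.
\begin{itemize}
\item If $t\le2$, then $w$ and $\epsilon$ are at most $\min\{|t|,2\}$, and $\epsilon\le|t|/30$. So $\Delta\le\frac16|t|\min\{|t|,2\}\le2\Psi(t/2)$ by \eqref{eq:elem}.
\item If $2\le t\le D/50$, then $\epsilon\le1/10$ and $w\ge(e-1)t/2$. So $\Delta\le w/4\le2(w-t/2)=2\Psi(t/2)$.
\item If $t\ge D/50$, then $t\ge3$ and $\Psi(t)\ge e^t/2$. So $\Delta\le3e^{t/2}\le6e^{-D/100}\Psi(t)$.
\end{itemize}
This proves \eqref{eq:pair}.

By Markov's inequality $\Pr\{F_1(R)=0\}\ge1-e^{-D/3}$, and $\Pr\{F_2(\tilde R)=0\}\ge1/2$ because $m\ge2D/3$. Since $\E F_1(R)^2=\E\sin^2\vartheta(\tilde R)$, we conclude from \eqref{eq:two} and \eqref{eq:elem} that
\[
(1+6e^{-D/100})\,\cE\ge(1-e^{-D/3})\,\E\sin^2\vartheta(\tilde R)+\E\cos^2\vartheta(\tilde R)\ge1-e^{-D/3}.
\]
As $\cE\le1$, this gives $\cE\ge1-7e^{-D/100}$.
\end{proof}

The second lemma is a counterpart, for finite shifts and up to a constant, of Stam's inequality for Fisher information \cite{Stam}.

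\begin{lemma}\label{lem:weak}
There is an absolute constant $\kappa\ge1$ with the following property. Let $U$ be a discrete random vector with $D=D(U+x\|U)\le1/12$, and let $W$ be a sum of $m$ independent copies of $U$. Then $D(W+x\|W)\le\kappa D/m$.
\end{lemma}
\begin{proof}
We may assume $m\ge2$. Let $p$ be the law of $U$, and put $r(u)=p(u-x)/p(u)$, $R=r(U)$ and $\phi(t)=t\ln t-t+1$. Then $\E R=1$ and $\E\phi(R)=D$. For the copies $U_1,\ldots,U_m$ define
\[
a_j=r(U_j)\mathbf 1\{r(U_j)\le2\},\qquad b_j=\mathbf 1\{r(U_j+x)\le2\},\qquad K_j=\sum_{i\ne j}b_i .
\]
We have $(t-1)^2\le3\phi(t)$ for $t\le2$ and $t\le6\phi(t)$ for $t\ge2$. Hence
\[
\E(a_j-1)^2\le3D,\qquad
\epsilon:=\Pr\{b_j=0\}=\E[R;R>2]\le6D\le\tfrac12,\qquad
\E[R\ln R;R>2]\le7D .
\]

Add $x$ to one of the $U_j$, chosen uniformly among those with $b_j=1$; if there are none, add it to $U_1$. The new tuple has sum $W+x$. Its density with respect to the law of the old tuple is $V+V'$, where
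\[
V=\sum_{j=1}^m\frac{a_j}{1+K_j},\qquad
V'=r(U_1)\mathbf 1\{r(U_1)>2\}\prod_{j>1}(1-b_j).
\]
Here $\E V'=\epsilon^m$ and $\E V=1-\epsilon^m\ge1/2$. By data processing and convexity,
\begin{equation}\label{eq:split}
D(W+x\|W)\le\E\Bigl[V\ln\frac V{\E V}\Bigr]+\E\Bigl[V'\ln\frac{V'}{\E V'}\Bigr].
\end{equation}
The second term vanishes if $\epsilon=0$. Otherwise it is at most
\[
7D\epsilon^{m-1}+m\epsilon^m\ln(1/\epsilon)\le m\epsilon^{m-1}\le6Dm2^{2-m}=O(D/m).
\]

The first term of \eqref{eq:split} is at most $\Var V/\E V\le2\Var V$. Let $V_1$ be obtained from $V$ by setting $a_1=b_1=1$. By the Efron--Stein inequality \cite[Ch.~3]{BLM} and symmetry, $\Var V\le m\E(V-V_1)^2$. Comparing the two sums term by term, we find
\[
|V-V_1|\le\frac{|a_1-1|}{1+K_1}+\frac{4(m-1)(1-b_1)}{(1+K_1)^2}
\le\frac{4m\,(|a_1-1|+1-b_1)}{(1+K_1)^2}.
\]
The numerator and denominator on the right are independent, and $\E(|a_1-1|+1-b_1)^2\le18D$. Since $K_1$ is binomial with parameters $m-1$ and $1-\epsilon\ge1/2$,
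\[
\E(1+K_1)^{-4}\le24\,\E\frac{K_1!}{(K_1+4)!}\le\frac{24}{(m(1-\epsilon))^4}\le\frac{384}{m^4}.
\]
So $\Var V=O(D/m)$, and all implied constants are absolute.
\end{proof}

\begin{lemma}\label{lem:mult}
Fix $\mu>0$ and let $K=\lfloor\mu Q\rfloor$. Let $y^{(j)}$ be the sum of the first $j$ of $K$ independent uniform unit vectors of $\mathbb Z^Q$, and let $\pi_j$ be its law. There are sets $\Omega$ with $\pi_K(\Omega)\to1$ such that, as $Q\to\infty$, uniformly in $\rho=j/K\in[0,1]$,
\[
\E\bigl[\pi_j(y^{(j)})\,\mathbf 1\{y^{(K)}\in\Omega\}\bigr]
\le\exp\bigl\{-Q\bigl(\rho\cH(\mu)+\beta\min\{\rho,1-\rho\}\bigr)+o(Q)\bigr\},
\]
where $\beta=\min\{\mu,\cH(\mu)\}/25$.
\end{lemma}
\begin{proof}
Write $\cH=\cH(\mu)$. Any two coordinates of $y^{(K)}$ converge to independent copies of $N_\mu$, and their moments are bounded. By Chebyshev's inequality and Stirling's formula, $-Q^{-1}\ln\pi_K(y^{(K)})\to\cH$ in probability. We may therefore take $\Omega=\{y:\pi_K(y)\le e^{-Q(\cH-\epsilon_Q)}\}$ with a suitable sequence $\epsilon_Q\to0$.

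We bound the expectation in two ways. First, $\max\pi_j\le j!/Q^j$, and $\max\pi_j$ is nonincreasing in $j$. So the expectation is at most $e^{-Qf(\rho\mu)+o(Q)}$, where $f(t)=t\ln(e/t)$ for $t\le1$ and $f(t)=1$ for $t\ge1$.

Second, the conditional law of $y^{(j)}$ given $y^{(K)}$ is hypergeometric. With $y$ running over all nonnegative integer vectors of sum $K$,
\[
\E\frac{\pi_j(y^{(j)})}{\pi_K(y^{(K)})}
=\sum_u\pi_j(u)\sum_y\frac{\prod_{i=1}^Q\binom{y_i}{u_i}}{\binom Kj}
=\frac{\binom{K+Q-1}{K-j}}{\binom Kj}
=\frac{\binom{K+Q-1}K}{\binom{j+Q-1}j}.
\]
So the expectation is also at most $e^{-Q(\cH-\cG(\mu)+\cG(\rho\mu))+o(Q)}$.

It remains to show that $\max\{A_1(\rho),A_2(\rho)\}\ge\beta\min\{\rho,1-\rho\}$, where
\[
A_1(\rho)=f(\rho\mu)-\rho\cH,\qquad
A_2(\rho)=(1-\rho)\cH-\int_{\rho\mu}^\mu\ln\Bigl(1+\frac1t\Bigr)dt .
\]
Both functions are concave, and $A_1(0)=A_2(1)=0$. It is thus enough to find one point $\rho_0\in(0,1)$ with $A_1(\rho_0)\ge\beta\rho_0$ and $A_2(\rho_0)\ge\beta(1-\rho_0)$.

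For $\mu\le1$ take $\rho_0=1/2$. Since $k!\le2^{k(k-1)/2}$, we have $0\le\cH-\mu\ln(e/\mu)\le\frac12\mu^2\ln2$. Hence
\[
A_1(\tfrac12)\ge\frac\mu4\ln2,\qquad
A_2(\tfrac12)\ge\frac\mu2\ln2-\int_{\mu/2}^\mu\ln(1+t)\,dt\ge\frac\mu2\ln\frac87 .
\]
Both numbers exceed $\mu/50$.

For $\mu\ge1$ we have $1.3\le\cH\le1.305\mu$. Take $\rho_0=0.85/\cH$. Then $\rho_0\mu\ge0.65$ and $f(0.65)>0.92$, so $A_1(\rho_0)\ge0.07\ge\rho_0\cH/25$. Also
\[
\int_{\rho_0\mu}^\mu\ln\Bigl(1+\frac1t\Bigr)dt\le\ln\frac1{\rho_0}\le\frac{1-\rho_0}{\sqrt{\rho_0}}
=\frac{(1-\rho_0)\cH}{\sqrt{0.85\,\cH}}\le0.96\,(1-\rho_0)\cH ,
\]
so $A_2(\rho_0)\ge(1-\rho_0)\cH/25$.
\end{proof}

\end{document}
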